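# Tractable Background Knowledge for Markov Equivalent DAGs: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal DAG only up to Markov equivalence, and background knowledge is used to narrow the class. Efficient methods are known for pairwise statements such as "X causes Y". Experts also make compound statements, such as "X or Y causes Z" or "X does not cause both Y and Z". We classify all knowledge of this kind. For every finite language of Boolean combinations of direct and ancestral causal statements, consistency with a Markov equivalence class is either solvable in polynomial time or NP-complete. A decidable graphical criterion separates the two cases, and one algorithm solves all the tractable ones. The same criterion determines when all implied edge directions can be computed efficiently. For ancestral clauses we list the tractable languages explicitly. We also show that statements of the form "X causes Y" already make approximate counting and sampling of the remaining DAGs intractable, unless NP = RP.

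## 1 Introduction

Causal discovery usually returns a Markov equivalence class, represented by a completed partially directed acyclic graph (CPDAG). Its members can disagree on which variables are affected by a treatment or a sensitive attribute. Background knowledge reduces this ambiguity. Meek [13] asked whether some member agrees with the knowledge, and which causal relations all such members share.

Existing answers treat particular kinds of knowledge. One group of results concerns required and forbidden edges, for which the remaining DAGs are represented by a maximally oriented partially directed graph (MPDAG) [6, 13, 17]. A second group concerns directed paths [4]. Fang and He [7] reduce "X does not cause Y" to required edges. Fang et al. [9] give polynomial-time algorithms for any conjunction of pairwise statements, and more generally for clauses saying that a vertex has a child in a given set.

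This leaves a general question: *for which kinds of knowledge can Meek's questions be answered efficiently?* Similar statements turn out to behave differently:

- "One of X and Y causes the other" is tractable, but "one of X and Y causes Z" is NP-complete.
- "X does not cause both Y and Z" is tractable, but "X and Y do not both cause Z" is NP-complete.
- "X causes Y" and "X does not cause both Y and Z" are each tractable, but together they are NP-complete.

We assume that the CPDAG is given, with no latent confounding or selection bias. Our contributions are as follows.

- We prove a P versus NP-complete dichotomy for every finite language of direct and ancestral knowledge, with a decidable criterion (Theorem 4.7 and Proposition 4.8). To our knowledge, no such classification was known.
- We give one algorithm for all tractable languages. It also identifies all shared edges and ancestral relations (Algorithm 2 and Corollary 5.1).
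- We prove hardness of approximate counting and sampling, including for pairwise ancestral knowledge (Theorem 5.2).
- We describe the two maximal tractable families of ancestral clauses (Proposition 5.3).

Further related work is discussed in Appendix C.

## 2 Background

### 2.1 Causal graphs

We write $x\to y$ for an edge of a DAG. We write $x\leadsto y$, read "$x$ causes $y$", if there is a directed path of positive length from $x$ to $y$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [20].

**Moral orientations.** An orientation of an undirected graph is *moral* if it is acyclic and the parents of each vertex form a clique. A graph has a moral orientation exactly when it is chordal.

**CPDAGs.** Let $[\mathcal G]$ be the class represented by a CPDAG $\mathcal G$, and let $U$ be the graph of its undirected edges, on all vertices. We use the following facts from [1].

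- $U$ is chordal. Its connected components are called *chain components*.
- $\mathcal G$ has no cycle that contains a directed edge and follows all its directed edges forwards.
- The vertices of a chain component have the same parents in $\mathcal G$.
- The members of $[\mathcal G]$ are obtained by choosing any moral orientation of $U$.

### 2.2 Critical sets

**Definition 2.1** [7]. The *critical set* $\operatorname{crit}(x,y)$ consists of the second vertices of the chordless paths from $x$ to $y$ in $\mathcal G$ that have no edge pointing backwards.

**Lemma 2.2** [7; 9, Theorem 3]. *In any $D\in[\mathcal G]$, $x\leadsto y$ holds if and only if $x$ has a child in $\operatorname{crit}(x,y)$. Critical sets are computable in polynomial time* [8].

Zuo et al. [22] establish this reduction for general MPDAGs. We use it to localize statements: within a class, the parent set of $x$ determines both its children and its descendants.

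## 3 Problem formulation

A *type* of arity $k$ is a Boolean formula $R$ in the atoms $x_i\to x_j$ and $x_i\leadsto x_j$, where $i\ne j$ and $i,j\le k$. A *statement* applies a type to $k$ distinct vertices, its *arguments*. Repeated arguments can be expressed by a type of smaller arity. A *language* $\Gamma$ is a finite set of types.

An instance consists of a CPDAG $\mathcal G$, a possibly empty set of required edges, and a list of statements with types in $\Gamma$. Required edges allow MPDAGs as input. A *solution* is a member of $[\mathcal G]$ that satisfies all this knowledge. We have two problems to solve:

- **Consistency**, denoted $\mathrm{Cons}(\Gamma)$: decide whether a solution exists (Section 4).
- **Identification**: find the edges and ancestral relations shared by all solutions (Section 5).

## 4 Tractability of background knowledge

### 4.1 Graphical criterion for tractability

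The criterion uses two ways of combining equivalent DAGs.

**Definition 4.1 (Crossover).** Let $D,D'$ be Markov equivalent, and let $S$ be a vertex set that no edge leaves in either DAG. Their *crossover at $S$* gives the vertices in $S$ their parents from $D$, and all other vertices their parents from $D'$. It is Markov equivalent to both. A type is *crossover-closed* if, whenever $D$ and $D'$ satisfy a statement of that type, so do all their crossovers.

**Definition 4.2 (Splice).** A clique $K$ of a DAG is *free* if its vertices have the same parents outside $K$. Reorienting $K$ by any linear order gives an equivalent DAG. Let $\sigma,\tau$ be orders of $K$.

- A *suffix splice* ends with a suffix of $\sigma$ and lists the other vertices before it, in the order $\tau$.
- A *prefix splice* begins with a prefix of $\sigma$ and lists the other vertices after it, in the order $\tau$.

A type is *suffix-closed* if, for every DAG, free clique $K$ and statement of that type, the orders of $K$ satisfying the statement are closed under suffix splices. The arguments need not lie in $K$. *Prefix-closed* is defined likewise.

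**Definition 4.3 (Stability).** A type is *sink-stable* if it is crossover-closed and suffix-closed. It is *source-stable* if it is crossover-closed and prefix-closed. A language has one of these properties if all its types do.

The next two lemmas show that each part of the definition is needed. Both hold for instances without required edges.

**Lemma 4.4.** *If $\Gamma$ is not crossover-closed, then $\mathrm{Cons}(\Gamma)$ is NP-hard.*

**Lemma 4.5.** *If $\Gamma$ is crossover-closed but neither suffix-closed nor prefix-closed, then $\mathrm{Cons}(\Gamma)$ is NP-hard.*

There is no other source of hardness.

**Lemma 4.6.** *If $\Gamma$ is sink-stable or source-stable, then $\mathrm{Cons}(\Gamma)$ is solvable in polynomial time. The degree of the polynomial does not depend on $\Gamma$.*

The proofs are in Appendices B.2–B.4. A solution can be checked in polynomial time, so the three lemmas give the main result.

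**Theorem 4.7 (Dichotomy).** *Let $\Gamma$ be any language. If $\Gamma$ is sink-stable or source-stable, then $\mathrm{Cons}(\Gamma)$ is in P. Otherwise it is NP-complete, even without required edges.*

Although stability refers to all DAGs, it can be checked by a finite search.

**Proposition 4.8.** *If a type of arity $k$ fails one of the three closure properties, it fails on DAGs with $O(k^9)$ vertices. Hence the criterion of Theorem 4.7 is decidable.*

The proof, with explicit bounds, is in Appendix B.5.

### 4.2 Algorithms

The algorithm chooses an initial clique, orders it, and recurses on what remains. Required edges are both sink-stable and source-stable, so we treat them as statements.

A *cell* is a connected component of $U$, or of $U-K$ for a maximal clique $K$ of $U$. Let $N(C)$ denote the $U$-neighbours of $C$ outside $C$. A *pivot* of $C$ is a maximal clique $K$ of $U$ with
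$$N(C)\subseteq K\subseteq C\cup N(C),\qquad K\cap C\ne\emptyset.$$
The components of $U[C\setminus K]$ are again cells, called the *subcells*.

A DAG *enters* $C$ if all $U$-edges between $N(C)$ and $C$ point into $C$. It enters $C$ *through* $K$ if, in addition, all edges between $K$ and $C\setminus K$ point into $C\setminus K$.

For a statement $\varphi$, let $L_\varphi(C,K)$ be the set of orders induced on $K\cap C$ by members of $[\mathcal G]$ that satisfy $\varphi$ and enter $C$ through $K$. Whether this set contains an order with a given suffix or prefix is a question about one statement and some required edges. Lemma A.2 answers it in polynomial time.

> **Algorithm 1. Finding a common order**
>
> **Input:** a cell $C$ and a pivot $K$.
>
> 1. Let $s$ be the empty sequence.
> 2. While $s$ does not contain all of $K\cap C$, find an unused vertex $v$ such that every $L_\varphi(C,K)$ contains an order ending in $vs$. Replace $s$ by $vs$, or fail if there is no such vertex.
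> 3. Return $s$.
>
> This is the sink-stable version. For a source-stable language, grow a prefix instead.

> **Algorithm 2. Deciding consistency**
>
> 1. Process the cells in order of increasing size.
> 2. Mark $C$ *good* if it has a pivot for which Algorithm 1 succeeds and all subcells are good.
> 3. Accept if and only if every chain component is good.

A chordal graph on $n$ vertices has at most $n$ maximal cliques, so there are $O(n^2)$ cells. With $m$ statements, Algorithm 2 makes $O(mn^5)$ single-statement tests.

## 5 Causal reasoning with background knowledge

### 5.1 General case

The same criterion governs complete orientation.

**Corollary 5.1.** *If $\Gamma$ is sink-stable or source-stable, one can decide in polynomial time whether any given relation $x\to y$ or $x\leadsto y$ holds in all, some or none of the solutions. For every other $\Gamma$, no polynomial-time algorithm finds the shared edge directions on all consistent instances, unless P = NP.*

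Counting and sampling become hard earlier than consistency does.

**Theorem 5.2.** *Suppose some type in $\Gamma$ is not both sink-stable and source-stable. Unless NP = RP, no randomized polynomial-time algorithm can do either of the following:*

- *estimate the number of solutions within a factor of 2, with probability at least 3/4;*
- *sample within total variation distance 1/2 of the uniform distribution on solutions, on all consistent instances.*

*This applies in particular to $\Gamma=\{x\leadsto y\}$.*

The proofs are in Appendices B.6 and B.7.

### 5.2 Under purely ancestral knowledge

A type is *ancestral* if it uses only atoms $x_i\leadsto x_j$. A *clause* is a disjunction of atoms and negated atoms.

**Proposition 5.3.** *Let $R$ be an ancestral type that is neither always true nor always false. Up to equivalence on DAGs:*

1. *$R$ is source-stable if and only if it is a conjunction of statements "$x$ does not cause all of $y_1,\dots,y_l$".*
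2. *$R$ is both sink-stable and source-stable if and only if it is a conjunction of statements "$x$ does not cause $y$".*
3. *A clause is source-stable if and only if it is a single statement of the form in part 1. It is sink-stable if and only if it is one of*
   - *"$x$ does not cause $y$";*
   - *"$x$ causes at least one of $y_1,\dots,y_l$";*
   - *"one of $x$ and $y$ causes the other".*

The proof is in Appendix B.8. By Lemma 2.2, the knowledge in part 2 amounts to required edges. Theorem 5.2 therefore applies to every nontrivial ancestral type outside that class.

The table gives some examples. A language drawn from it is tractable if one column is all "yes", and NP-complete otherwise.

| Statement | Sink-stable | Source-stable |
|---|---|---|
| $X\to Y$, or X does not cause Y | yes | yes |
| X causes Y | yes | no |
| One of X and Y causes the other | yes | no |
| X does not cause both Y and Z | no | yes |
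| X or Y causes Z | no | no |
| X and Y do not both cause Z | no | no |
| M is on no directed path from X to Y | no | no |
| If X causes Y, then X causes Z | no | no |

The first row lists two separate types.

## 6 Conclusion and discussion

We have determined the complexity of Meek's two questions for every finite language of Boolean statements about direct and ancestral causation. Assuming P ≠ NP, such knowledge is tractable exactly when it survives crossovers and lets free cliques be ordered greedily from a common end.

The classification does not cover statements that quantify over unnamed vertices, or knowledge that may be violated at a cost. Latent variables also change the picture: complete identification is then NP-hard already for one known arrowhead [23].

## A Preliminaries

The following facts are standard. The third underlies the clique-picking algorithm of [21].

**Lemma A.1.** *In a moral orientation of a chordal graph:*

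1. *Chordless paths have no colliders. Every connected induced subgraph has exactly one source.*
2. *The ancestors of each vertex are totally ordered by $\leadsto$. If $u\to v$ and $u\leadsto w\leadsto v$, then $u\to w$.*
3. *If the orientation enters a connected set $C$, it enters $C$ through some pivot.*

*Proof.* (1) A collider on a chordless path has two nonadjacent parents. A chordless path between two sources would contain a collider.

(2) The last parent of a vertex is a child of all its other parents. The first claim follows by induction. For the second, the predecessor of $v$ on a directed path from $w$ is adjacent to $u$, and hence is a child of $u$. Continue backwards to $w$.

(3) A vertex of $N(C)$ that is a parent of $w\in C$ is adjacent to every parent of $w$ in $C$, so it is their parent too. Following edges backwards shows that all of $N(C)$ are parents of the source $v$ of $C$.

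Starting from $N(C)\cup\{v\}$, choose an inclusion-maximal clique $K\subseteq C\cup N(C)$ that receives no edge from $C\setminus K$. Suppose some vertex outside $K$ is adjacent to all of $K$, and let $w$ be the earliest one in a topological order. Then $w\in C$, and all of $K$ are its parents. Any further parent would be an earlier such vertex. So $w$ could be added to $K$, a contradiction. ∎

The next lemma follows from [9]. We include the short argument.

**Lemma A.2.** *Consistency of one statement of fixed type, together with any required edges, is decidable in polynomial time.*

*Proof.* Put the type in disjunctive normal form and try each term. By Lemma 2.2, every literal is a conjunction of conditions "$v$ has a child in $H$", where $H$ is a possibly empty set of neighbours. Required edges and the directed edges of $\mathcal G$ have this form. So does the requirement that an unshielded non-collider remain a non-collider.

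We thus need a linear order in which, for each condition, some member of $H$ follows $v$. Build it from the end, placing any vertex whose conditions are met by the vertices already placed. If a valid order exists, its last unplaced vertex is always eligible. ∎

## B Detailed proofs

### B.1 Technical lemmas

A *frame* consists of disjoint chordal graphs $B_1,\dots,B_r$, called *blocks*, and *links* $u\Rightarrow B_j$, where $u$ belongs to an earlier block. A *member* is obtained by orienting each block morally and adding $u\to v$ for every link $u\Rightarrow B_j$ and every $v\in B_j$. A *mixture* of two members orients each block as one of them does.

A DAG with a free clique $K$ is a member of a frame whose blocks are $K$ and singletons. Indeed, a directed path cannot leave $K$ and return, since it would return through a parent of all of $K$.

**Lemma B.1.**

1. *The members of a frame are Markov equivalent. After adding two new vertices per block, they form an entire equivalence class. This changes no statement about the old vertices.*
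2. *Equivalent DAGs $D,D'$ are members of a frame whose blocks are the strongly connected components of the digraph $D\cup D'$. Each block lies within a chain component.*
3. *If two members of a frame satisfy a crossover-closed statement, so does every mixture.*

*Proof.* (1) A parent of $v$ in the block of $v$ is adjacent to every other parent of $v$. Hence the v-structures do not depend on the member. Give each block two new nonadjacent vertices, linked only to that block. Every edge between blocks now belongs to a v-structure. An equivalent DAG must keep these edges and orient each block morally.

(2) A directed cycle of $D\cup D'$ uses only undirected edges of the CPDAG. So each strong component $B$ lies in a chain component, and both DAGs orient it morally. Edges between strong components agree in $D$ and $D'$, and we order the components topologically.

Suppose $u\to v$, where $u\notin B$ and $v\in B$. If $w\in B$ and $w\to v$ in either DAG, then $u$ is adjacent to $w$. Otherwise $w\to v$ would belong to a v-structure. The order of the components gives $u\to w$. By strong connectivity, $u$ is a parent of all of $B$.

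(3) No edge of any member leaves $B_j\cup\dots\cup B_r$. Build the mixture from the last block backwards, using one crossover at each step. ∎

By part 1, our reductions may output frames. We assemble these from smaller frames, called *gadgets*, which have one or two distinguished blocks, called *ports*.

An induced subgraph is *convex* if it contains every chordless path between two of its vertices. To *glue* gadgets, identify each port with a convex subgraph of a chordal graph, called a *hub*. Several ports may be identified with the same subgraph. Hubs become blocks, links into a port become links into its hub, and all other blocks stay private. We allow two schemes:

- Every gadget has one port, and there is one hub.
- Every gadget has an earlier port in an *upper* hub and a later port in a *lower* hub. No hub is both upper and lower, and no two gadgets share both hubs.

**Lemma B.2.** *Gluing produces a frame. Each of its members restricts to a member of each gadget, with the same edges and ancestral relations among that gadget's vertices.*

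*Proof.* In the second scheme, order the blocks as follows: private blocks preceding the earlier port, upper hubs, private blocks between the ports, lower hubs, and the remaining blocks. All links point forwards. The first scheme is ordered similarly. Moral orientations restrict to moral orientations.

Consider a directed path between vertices of a gadget $g$, and suppose it uses links of other gadgets. A maximal run of such links starts and ends in two different blocks of $g$, which must be hubs. In the first scheme this is impossible. In the second, the run starts in the upper hub of $g$ and stays in one other gadget until it reaches that gadget's lower hub. This is not the lower hub of $g$, and no further hub is reachable from it. Again we have a contradiction.

So the path uses only links of $g$. Whenever it enters a hub by a link, it can jump directly to its last vertex in that hub, which belongs to $g$. If it starts in a hub, replace its initial segment there by a shortest directed path. That path is chordless and so stays in the port. We obtain a directed path within $g$. The claim about edges follows as well, since ports are induced subgraphs. ∎

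**Lemma B.3.** *Suppose some type in $\Gamma$ is not both sink-stable and source-stable. Then required edges in a frame can be replaced by statements from $\Gamma$, at constant cost in vertices per edge, with a bijection between solutions.*

*Proof.* Some statement of that type takes different values on two equivalent DAGs. Any two equivalent DAGs are connected by reversals of covered edges [5], and a covered edge is a free clique of size two. One such reversal changes the value of the statement.

This gives a gadget whose port is an edge, whose other blocks are singletons, and whose statement holds for exactly one direction of the port. Glue it to the desired edge. Use the block containing that edge as the hub, and regard the original frame as a second gadget. Lemma B.2 applies. ∎

We may therefore use required edges in all the reductions below.

### B.2 Proof of Lemma 4.4

**Step 1: two dependent blocks.** A crossover of $D$ and $D'$ is a mixture in the frame of Lemma B.1(2). Hence there are a frame and a statement whose set $F$ of satisfying members is not the product of its projections to the blocks.

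Choose a minimal set $J$ of blocks on which the projection of $F$ is not such a product. Let $t$ belong to the product but not to the projection. Choose two blocks of $J$, and fix all other blocks of $J$ to agree with $t$ by required edges. Let $Q$ be the set of pairs of orientations that solutions now induce on the two chosen blocks. By minimality, each of the two corresponding coordinates of $t$ occurs in $Q$. They do not occur together, so $Q$ is not a product.

**Step 2: two states per block.** The *fibre* of an orientation $\alpha$ of the first block is $\{\beta:(\alpha,\beta)\in Q\}$. Among pairs with different nonempty fibres, choose $\alpha,\alpha'$ differing on the fewest edges. Require all edges on which they agree.

Any third orientation with these edges is strictly closer to both $\alpha$ and $\alpha'$. If its fibre were nonempty, it would equal both of theirs. So only $\alpha$ and $\alpha'$ remain, and $Q$ is still not a product. Repeating the argument on the second block leaves a non-product subset of $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$.

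Using Lemma B.1(2), split the first block into the strong components of $\alpha\cup\alpha'$. The edges between these components are already required, so the solutions do not change. Take as port $X$ a component on which $\alpha$ and $\alpha'$ differ. Obtain a port $Y$ from the second block in the same way.

We call this gadget a *coupler*. In its solutions, each port takes one of two orientations, called *states*, whose union is strongly connected. Since the possible pairs do not form a product, we can name the states so that
$$(0,0)\text{ and }(1,1)\text{ occur, while }(X,Y)=(1,0)\text{ does not.}\tag{1}$$

**Step 3: two kinds of hub.** Each hub consists of disjoint copies of a port. We choose one clique in each copy and make the union of these cliques complete. The result is chordal. Each copy is convex, since a path that leaves it and returns has a chord in its chosen clique. The claims below concern orientations in which every copy is in one of its two states.

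*At most one copy in state $s$.* Let $r$ be the source of the port in state $1-s$, and join the copies $r_i$ of $r$ into a clique. By strong connectivity, $r$ has a parent in the port in state $s$. If copies $i$ and $j$ were both in state $s$, the head of the edge $r_ir_j$ would have nonadjacent parents. Conversely, any one chosen copy can be in state $s$ with all others in state $1-s$: put its $r_i$ first in the clique.

*At least one of three copies in state 1.* By Lemma A.1(3), the port has a maximal clique $K$ that receives no edge from outside in state 0. Let $a$ be its last vertex in state 1, and $b$ its last vertex in state 0. In either state, maximality implies that the parents of the last vertex within the port are exactly the rest of $K$.

We claim that $a\ne b$. Otherwise $a$ has the same nonempty parent set $\Pi=K\setminus\{a\}$ in both states. Let $C$ be the component containing $a$ after $\Pi$ is deleted. A chordless path from $a$ within $C$ starts with an outgoing edge, so it is directed. In both states, therefore, all other vertices of $C$ are descendants of $a$, and no edge goes from $C$ to $\Pi$. This contradicts strong connectivity.

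Take three copies, make $K_1\cup K_2\cup K_3$ complete, and require
$$b_1\to a_2,\qquad b_2\to a_3,\qquad b_3\to a_1.$$
State 0 contains $a\to b$, so three copies in state 0 would create a cycle.

The states $(1,0,0)$ can be realized as follows. Take a topological order of copy 1 in state 1. Immediately before $a_1$, insert $K_2$ and then $K_3$, each in its state-0 order. Append the rest of copies 2 and 3 in state-0 order. The required edges hold. The vertices of $K_2\cup K_3\cup\{a_1\}$ have all their parents in the large clique, and every other vertex keeps the parents it has in its own copy. So the orientation is moral. By cyclic symmetry, $(0,1,0)$ and $(0,0,1)$ can also be realized.

**Step 4: the reduction.** Positive 1-in-3-SAT asks for a Boolean assignment giving value 1 to exactly one variable in each of a list of three-element sets. It is NP-complete [10, 18]. Assume every variable occurs in some set.

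For each variable $v$, create a hub with two copies $p_v,q_v$ of $Y$, at most one of which is in state 1. For each set $\{u,v,w\}$, create two hubs with three copies of $X$ each:

- In the first, at least one copy is in state 1. Join the copies by couplers to $p_u,p_v,p_w$.
- In the second, at most one copy is in state 0. Join the copies by couplers to $q_u,q_v,q_w$.

No two couplers share both hubs, so Lemma B.2 applies. Every copy is a port of some coupler and is therefore in one of its two states.

In a solution, (1) forces at least one of $p_u,p_v,p_w$ and at least two of $q_u,q_v,q_w$ into state 1. The variable hubs then leave exactly one of $p_u,p_v,p_w$ in state 1. This gives a valid assignment.

Conversely, given a valid assignment, set $p_v$ to the value of $v$ and $q_v$ to its complement. Give both ports of each coupler the same state. Step 3 orients the hubs, and (1) supplies orientations of the private blocks. ∎

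### B.3 Proof of Lemma 4.5

Call a set of linear orders *basic* if it is the set of satisfying orders of a free clique for some statement from $\Gamma$. Call a set of orders *definable* if it is obtained from basic sets and precedences $a<b$ by conjunction, renaming and projection.

The *betweenness* relation is $\{abc,cba\}$. Finding a linear order that satisfies a list of betweenness constraints is NP-complete [15]. If betweenness is definable, this problem reduces to $\mathrm{Cons}(\Gamma)$. Indeed, replace each constraint by its definition with fresh auxiliary elements, put all elements in one complete hub, and glue on a gadget for each basic constraint.

Betweenness is the conjunction of "$b$ is not first" and "$b$ is not last" on three elements. So it suffices to prove the following.

**Lemma B.4.** *Suppose $\Gamma$ is crossover-closed and betweenness is not definable. If $\Gamma$ is not suffix-closed, then "$b$ is not first among three elements" is an intersection of two basic sets. If $\Gamma$ is not prefix-closed, the same holds for "$b$ is not last".*

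*Proof.* **Every definable set is connected under adjacent transpositions.** Otherwise choose $\sigma,\tau$ in different components, disagreeing on as few pairs as possible. Impose all precedences on which they agree. Any third remaining order would be strictly closer to both, contradicting the choice. So $\{\sigma,\tau\}$ is definable, and its members disagree on at least two pairs.

It is enough to define a relation $E(a,b,c,d)$ that contains $abcd$ and $badc$ and implies $a<b\Leftrightarrow c<d$. For then
$$\exists u,v:\ E(a,b,u,v)\wedge E(b,c,u,v)$$
defines betweenness, a contradiction.

If the disagreeing pairs are pairwise disjoint, each is consecutive in both orders. Projecting onto two of them gives $E=\{abcd,badc\}$.

If two disagreeing pairs share an element, project onto their three elements. We obtain either betweenness or $J(x;a,b)=\{xab,abx\}$. In the latter case put
$$E(a,b,c,d)\iff\exists z:\ J(b;a,z)\wedge J(z;b,d)\wedge J(d;z,c).$$
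This implies $a<b\Leftrightarrow z<b\Leftrightarrow z<d\Leftrightarrow c<d$. The orders $azbcd$ and $badzc$ witness the two required members. Connectivity follows.

**Finding the ternary relation.** Basic sets have two further properties.

- **(B1)** Fixing a prefix and a suffix, and then deleting them, gives a basic set. This holds because the middle vertices form a free clique.
- **(B2)** If two members begin with the same set $A$, we may combine the order of $A$ from one with the order of the rest from the other. This follows from Lemma B.1(2) and (3).

Choose a basic set $O$ that is not suffix-closed, on a smallest ground set. Let $\sigma,\tau$ witness the failure, and let $x$ be last in $\sigma$. Moving $x$ to the end of $\tau$ must leave $O$. Otherwise, fixing $x$ last would give a smaller counterexample by (B1).

The projection of $O$ that deletes $x$ is connected. It therefore contains adjacent orders
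$$\rho=\lambda ab\mu,\qquad \rho'=\lambda ba\mu$$
with $\rho x\in O$ and $\rho'x\notin O$. By (B2), no member of $O$ begins with $\lambda ba$.

The members of $O$ that project to $\rho$ or $\rho'$ form a definable set, which is connected. Follow a path in it from $\rho x$ to a member projecting to $\rho'$. Until $a$ and $b$ are first exchanged, only $x$ moves. At that exchange $x$ must precede both, since the prefix $\lambda ba$ is impossible.

Thus $O$ contains $\lambda abx\mu$, $\lambda axb\mu$, $\lambda xab\mu$, and an order ending in $ba\mu$. By (B2) it contains $\lambda xba\mu$. By (B1) there is a basic set containing $abx,axb,xab,xba$ but not $bax$. Intersecting it with the copy in which $a$ and $x$ are exchanged gives "$b$ is not first".

Reversing all orders in this argument proves the second claim. ∎

### B.4 Proof of Lemma 4.6

We treat the sink-stable case. The source-stable case uses prefixes in the same way. We may assume there is at least one statement.

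**Each $L_\varphi(C,K)$ is suffix-closed.** Let $D,D'$ satisfy $\varphi$ and enter $C$ through $K$. In either DAG, no $U$-edge leaves $C$ and none leaves $C\setminus K$. So $K\cap C$ is a union of strong components of $D\cup D'$. By Lemma B.1, replacing its order in $D$ by its order in $D'$ preserves $\varphi$.

Moreover, $K\cap C$ is free in $D$. Its outside parents are $N(C)$ and the parents of its chain component. Hence $L_\varphi(C,K)$, if nonempty, is exactly the set of satisfying orders of a free clique in one DAG. It is therefore suffix-closed.

**Algorithm 1 succeeds exactly when $\bigcap_\varphi L_\varphi(C,K)\ne\emptyset$.** A returned order lies in the intersection. Conversely, let $\tau$ lie in the intersection and let $s$ be the current suffix. Every $L_\varphi(C,K)$ contains an order ending in $s$. By splicing, every one of them contains the order that lists the unused vertices as $\tau$ does and then lists $s$. The last unused vertex of $\tau$ is thus a valid next choice.

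**Algorithm 2 accepts consistent instances.** Let $D$ be a solution. By Lemma A.1(3), if $D$ enters a cell, it does so through a pivot. It then supplies a common order and enters all subcells. By induction on size, every cell that $D$ enters is good. This includes all chain components.

**Accepted instances are consistent.** Unfold the successful choices into a list of triples $(C_t,K_t,\sigma_t)$, with each cell before its subcells. Each triple prescribes the directions of the edges having one end in $K_t$ and the other in $C_t$. Every $U$-edge is prescribed by the last triple whose cell contains both its ends.

Fix a statement $\varphi$. We construct $D_t\in[\mathcal G]$ satisfying $\varphi$ and the first $t$ prescriptions. Let $D_0$ be any member satisfying $\varphi$. One exists because Algorithm 1 succeeded.

Given $D_{t-1}$, choose $D'$ witnessing $\sigma_t\in L_\varphi(C_t,K_t)$. Both DAGs enter $C_t$, so $C_t$ is a union of strong components of their union. Reorient $C_t$ as in $D'$. By Lemma B.1, the result $D_t$ belongs to $[\mathcal G]$ and satisfies $\varphi$. It meets the new prescription. Earlier prescriptions survive, because for $s<t$ the cell $C_t$ is either contained in $C_s\setminus K_s$ or disjoint from $C_s$.

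The final DAG is determined by the prescriptions, so it is the same for every $\varphi$. It is a solution. The running time follows from Section 4.2 and Lemma A.2. ∎

### B.5 Proof of Proposition 4.8

A violation is given by three members of a frame. Either the third is a mixture of the first two, or it is a splice and all blocks except one clique are singletons. We shrink the frame while preserving the edges and ancestral relations among the $k$ arguments in all three members.

**Reducing the links.** Mark the arguments. For each member and each relation $x\leadsto y$ between arguments in different blocks, choose a witnessing path and mark its last vertex $u$ in the block of $x$. Because links enter whole blocks, $u$ causes the whole block of $y$ in every member. At most $h=3k^2$ vertices are marked.

Delete the blocks without arguments. Among the remaining links, keep only those whose tail is an argument. For each recorded pair $(u,y)$, add a singleton block $\{z\}$, a link from $u$ to it, and a link from $z$ to the block of $y$. The relations among the arguments are preserved. They now depend on each block only through the edges and ancestral relations among its marked vertices.

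For a splice, delete the unmarked clique vertices. The restriction of a splice is a splice, so this case is finished.

**Reducing a block.** For a mixture, each block carries two moral orientations. Replace it by a smallest graph with two moral orientations that induce the same edges and ancestral relations on its marked vertices.

By minimality, this graph is covered by at most $p=2h^2$ chordless paths: the marked vertices themselves and shortest witnesses of their relations. Every clique therefore has at most $2p$ vertices. In either orientation, each of these paths is a union of two directed paths. By Lemma A.1(2), the ancestral order is a forest order. It has at most $2p$ leaves, and hence at most $2p$ branching vertices.

If a vertex has two incomparable neighbours, both are its children. By Lemma A.1(2), it is their last common ancestor or a parent of that ancestor, and that ancestor is a branching vertex. Over both orientations, at most $8p^2$ vertices are of this kind. Also, at most $2ph^2$ vertices have two nonadjacent marked neighbours, since the common neighbours of a nonadjacent pair in a chordal graph form a clique.

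Suppose an unmarked vertex $v$ is of neither kind. Delete it, make its neighbourhood complete, and orient the new edges by the respective ancestral orders. This preserves all ancestral relations and adds no edge between marked vertices. A vertex that gains a parent was a child of $v$, so all its parents now lie in the completed neighbourhood. Both orientations remain moral, contradicting minimality.

Each of the at most $k$ blocks thus has at most $h+8p^2+2ph^2$ vertices, and at most $h$ singletons were added. By the proof of Lemma B.1(3), a violating mixture yields a violating crossover on the same vertex set. ∎

### B.6 Proof of Corollary 5.1

In the tractable case, test an edge direction by requiring it. By Lemma 2.2, some solution has $x\leadsto y$ exactly when requiring $x\to c$ is consistent for some $c\in\operatorname{crit}(x,y)$. Some solution lacks this relation exactly when requiring $c\to x$ for all such $c$ is consistent.

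Now suppose an algorithm finds the shared directions on consistent instances. It decides whether one further required edge preserves consistency, and by iteration whether a list of edges does. By Lemma 2.2, a statement of fixed arity is a disjunction of polynomially many such lists. We can therefore add the statements of any instance one at a time, stopping at the first inconsistency. This solves $\mathrm{Cons}(\Gamma)$, and Theorem 4.7 applies. ∎

### B.7 Proof of Theorem 5.2

If $\Gamma$ is not crossover-closed, or betweenness is definable, then consistency is NP-hard. An estimator or a sampler would decide it with bounded error. This gives NP ⊆ BPP, and hence NP = RP.

Otherwise Lemma B.4 supplies "not first" or "not last" without auxiliary clique elements. We treat "not first", and the other case follows by reversing orders. By Lemmas B.1–B.3, any list of these constraints and precedences gives an instance whose solutions correspond bijectively to the satisfying linear orders.

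We use the following consequence of [2, 16]. There are constants $d$ and $\varepsilon>0$ such that, given a graph $H=(V,E)$ of maximum degree at most $d$ and an integer $c\le|V|$, it is NP-hard to distinguish
$$\alpha(H)\ge c\qquad\text{from}\qquad\alpha(H)\le c-\varepsilon|V|,$$
where $\alpha$ is the independence number.

Take the $N=|V|+|E|+1$ elements of $V\cup E\cup\{t\}$. For each edge $e=uv$, require that $e$ precede $t$ and not be first among $e,u,v$. The elements after $t$ then form an independent set, and every independent set can occur.

Add $M$ further elements, all required to follow $t$. An order with $q$ original elements after $t$ has
$$g(q)=(q+1)(q+2)\cdots(q+M)$$
extensions, and $g(q+1)/g(q)\ge M/N$ for $q<N$. Since $N=O(|V|)$, we can take $M=N^L$ for a constant $L$ such that
$$N!\,(N/M)^{\varepsilon|V|}\le 1/8.$$
Then at most $g(c)/8$ solutions have $q\le c-\varepsilon|V|$.

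In the first case of the gap problem there are at least $g(c)$ solutions, and in the second at most $g(c)/8$. A factor-2 estimate distinguishes them. In the first case, a sampler returns an independent set larger than $c-\varepsilon|V|$ with probability at least $3/8$. In the second case no such set exists. Either algorithm gives NP = RP.

Finally, $x\leadsto y$ is not source-stable, by Proposition 5.3. ∎

### B.8 Proof of Proposition 5.3

**The listed types are stable.** Stability is preserved by conjunction. By Lemma 2.2, a statement about what one vertex $x$ causes depends only on the parents of $x$. It is therefore crossover-closed, and it is constant on any free clique that does not contain $x$.

Suppose $x$ belongs to the free clique. "$x$ causes at least one of $y_1,\dots,y_l$" is preserved when the set of successors of $x$ grows. In a suffix splice, that set either equals the one in $\sigma$ or contains the one in $\tau$. So this type is suffix-closed. Dually, "$x$ does not cause all of $y_1,\dots,y_l$" is prefix-closed. For $l=1$ the latter is constant or a conjunction of precedences, so it is also suffix-closed.

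Consider "one of $x,y$ causes the other". If both vertices lie on the same side of a crossover, their relation comes from one of the two DAGs. If $x\notin S$ and $y\in S$, then both DAGs have $x\leadsto y$, and so does the crossover. On a free clique, the statement is constant unless exactly one argument, say $x$, lies in the clique. It is then constant or equivalent to $x\leadsto y$. Hence it is sink-stable.

**Test frames.** For the converse, identify $R$ with the set of strict partial orders on $\{1,\dots,k\}$ that satisfy it. A *cover* of an order $P$ is a pair $(i,j)\in P$ with no element between $i$ and $j$.

Given $P$, select some of its pairs and give each selected pair one or two helper vertices. Block $i$ is a clique on $x_i$ and the helpers of the pairs $(i,j)$. For a selected pair $(i,j)$, link its helpers to block $j$. For an unselected pair, link $x_i$ to block $j$.

Call $(i,j)$ *active* if it is unselected or one of its helpers follows $x_i$. Then $x_i\leadsto x_l$ exactly when some active pair $(i,j)$ has $j=l$ or $(j,l)\in P$. In particular, if only covers are selected, the resulting order is $P$ minus its inactive covers.

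Let $P$ be an inclusion-minimal order outside $R$, with distinct covers $e,f$. Select these two covers, with one helper $u$ and $v$ each. Both $P-e$ and $P-f$ belong to $R$. If $e$ and $f$ have different tails, a mixture gives $P$. If they have the same tail $x$, the suffix splice $xuv$ of $uxv$ and $vxu$ gives $P$. We conclude:

> (∗) If $R$ is crossover-closed, all pairs of a minimal order outside $R$ have the same tail. If $R$ is sink-stable, such an order has at most one pair.

**Parts 1 and 2.** Let $R$ be source-stable, let $P\in R$, and let $e$ be a cover with tail $x$. Select $e$ with two helpers $u,v$. The orders $uxv$ and $vxu$ both give $P$. Their prefix splice $uvx$ gives $P-e$.

Every suborder of $P$ is reached by repeatedly deleting covers, so $R$ is closed under suborders. It is therefore defined by forbidding containment of its minimal non-members. Parts 1 and 2 follow from (∗).

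**Part 3.** A clause that is not always true has a least violating order $P_0$, the transitive closure of the pairs in its negated atoms. The source-stable claim follows from the preceding paragraph. Now let the clause be sink-stable.

Suppose it has a negated atom. Then the empty order satisfies it, and $P_0=\{(i,j)\}$ by (∗). Assume some $P\in R$ contains $(i,j)$, and select all pairs of $P$ with one helper each. Mixing an all-active member with an all-inactive member shows that
$$P_1=\{(i,l):(i,l)\in P\}$$
belongs to $R$. In the corresponding frame for $P_1$, take an all-active order of block $i$ ending in the helper of $(i,j)$. Splice this last vertex onto an all-inactive order. The result gives $P_0\in R$, a contradiction. So the clause is equivalent to "$x_i$ does not cause $x_j$".

Finally, suppose all atoms are positive. Assume two of them have different tails $i,i'$ and are not reverses of each other. Let $P$ be their transitive closure, and select all its pairs. Activating just the pairs with tail $i$ satisfies the clause, and so does activating just those with tail $i'$. A mixture gives the empty order, a contradiction. Hence either all atoms have the same tail, or the clause is $x\leadsto y\vee y\leadsto x$. ∎

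## C Additional related work

**Constraint satisfaction.** Classification by constraint language goes back to Schaefer [18]. Guttmann and Maucher [11] classify ternary ordering constraints, and Bodirsky and Kára [3] classify all temporal constraint languages. Our splices are their shuffle operations, restricted to linear orders. The decision problem on one free clique falls within their classification. We give a direct argument because Theorem 5.2 needs gadgets without auxiliary clique elements. Greedy ordering as in Algorithm 1 is familiar from [3] and from AND/OR scheduling [14]. The new ingredients here are crossover closure, its necessity on arbitrary chordal components, and its use to combine statements.

Kompatscher and Pham [12] classify constraints on a freely chosen partial order. Restricting the order to a Markov equivalence class changes the answer. For example, any list of statements "X and Y do not both cause Z" is satisfied by the empty order, whereas their consistency with a CPDAG is NP-complete.

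**Counting equivalent DAGs.** The recursion over initial cliques follows Wienöbst, Bannach and Liśkiewicz [21]. They count the members of a class in polynomial time and show that exact counting with required edges is #P-hard. Sharma [19] gives a fixed-parameter algorithm for that problem. Theorem 5.2 shows that positive ancestral knowledge also rules out efficient approximation, unless NP = RP.
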